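# Multirate variance reduction with clipping for convex finite sums of arbitrary known and unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of component gradients needed to minimize a convex sum $f_1+\dots+f_n$ is well understood when all components are smooth, or all are Lipschitz, with known constants. Much less is known when the components have different degrees of smoothness. Existing methods either charge every component for the worst one or treat only a few terms.

In this paper, we determine this number for every list of moduli of continuity of the component subgradients. Suppose that $f_i$ stays within $\gamma$ of its tangents up to distance $\rho_i(\gamma)$. Then the randomized complexity of reaching accuracy $\varepsilon$ on the unit ball is the root $T$ of $\sum_i 1/\rho_i(\varepsilon/T)=T^{3/2}$, up to absolute constants and an additive $O(n\log\log n)$. We also find the optimal error when each component has its own query budget. Finally, we give a method with clipping that needs no information about smoothness. For every list of moduli, it is within one logarithmic factor of the best algorithm that knows the list but not its order, once one pass over the data is allowed.

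## 1 Introduction

### 1.1 Finite-sum minimization

Empirical risk minimization leads to sums of convex functions in which one access to one term is the unit of cost. The terms are rarely alike. Feature norms may be heavy-tailed, smooth losses appear next to hinge losses and penalties, and $\ell_p$ losses have only Hölder continuous gradients.

Two questions arise. How often does each term have to be queried? And what does it cost not to know in advance which terms are the difficult ones?

### 1.2 Algorithms for components of known smoothness

For Lipschitz components, importance sampling replaces the largest Lipschitz constant by the average one [25]. The same holds for variance-reduced methods on smooth components [1, 23].

For $n$ components that are each $L/n$-smooth, the complexity lies between $\Omega(n+\sqrt{nL/\varepsilon})$ [22] and $O(n\log\log n+\sqrt{nL/\varepsilon})$ [20]. For smooth strongly convex sums with unequal constants, it is governed by the sum of their square roots [21]. Sums of $(L_0,L_1)$-smooth functions are studied in [18].

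Gradient sliding [9, 10] gives separate query bounds for two terms of different smoothness. It does not provide the savings that randomization brings when $n$ is large.

### 1.3 Algorithms that adapt to smoothness

Nesterov's universal method [15] adapts to the Hölder exponent of a single function, which it treats as smooth with an additive error [4]. Grimmer [7] analyzed it on sums of terms with different exponents, with every term evaluated at every step.

The closest work to ours is by Rodomanov, Jiang and Stich [17]. Their universal variance-reduced method needs $O(n\log\log n+(n^\nu H_{\max}/\varepsilon)^{2/(1+3\nu)})$ queries for an average of functions with $\nu$-Hölder gradients. This bound involves a common exponent and the largest constant. We know of no earlier matching lower bound for $0<\nu<1$.

Another line of work learns the sampling distribution. Schmidt et al. [19] estimate the individual smoothness constants by line search, but analyze only fixed distributions (see also [6]). Bandit samplers [2, 13, 24] control the variance along the trajectory, which does not determine the oracle complexity.

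### 1.4 Our contributions and related works

We answer both questions for arbitrary moduli, which may differ from one component to another.

1. **Separate budgets (Theorem 1).** Suppose that $f_i$ may be queried $N_i\gtrsim\log\log n$ times. We find the minimax error up to absolute constants. No sum is harder, beyond a constant factor, than one whose components act on orthogonal subspaces.
2. **Total complexity (Theorem 2).** The optimal number of queries is the root $T_\star$ of the equation in the abstract. In particular, the main term in [17] is optimal for equal constants, and $H_{\max}$ can be replaced by a power mean of order $1/(1+\nu)$ when the constants are known.
3. **Unknown moduli (Theorem 3).** Not knowing the moduli costs an explicit number $K_\star$ of additional passes. One algorithm attains $T_\star+nK_\star$ up to a logarithmic factor for all lists of moduli at once. The lower bound holds even if only the order of the list is unknown.

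| Algorithm | Smoothness covered | Needs constants | Queries |
|---|---|---|---|
| SGD with importance sampling [25] | $\nu=0$ | yes | $O(\mathsf T(\bar H))$ |
| Katyusha [1] | $\nu=1$ | yes | $\tilde O(n+\mathsf T(\bar H))$ |
| Method of [21], after regularization | $\nu=1$ | yes | $\tilde O(n+\mathsf T(\tilde H))$ |
| UniFastSvrg [17] | common $\nu$ | no | $O(n\log\log n+\mathsf T(H_{\max}))$ |
| Algorithm 1 (this work) | any moduli | yes | $O(n\log\log n+\mathsf T(\tilde H))$ |
| Algorithm 3 (this work) | any moduli | no | $\tilde O(nK_\star+\mathsf T(\tilde H))$ |

*Table 1. Bounds for an average of functions with $\nu$-Hölder gradients and constants $H_i$. Here $\mathsf T(H)=(n^\nu H/\varepsilon)^{2/(1+3\nu)}$, $\bar H$ is the mean of the $H_i$, and $\tilde H=(\frac1n\sum_iH_i^{1/(1+\nu)})^{1+\nu}\le\bar H$.*

The algorithms use several known devices:

- negative momentum [1], applied to each component separately as in [21, 26];
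- optimistic gradient steps [16] and the doubly exponential warm-up of [20];
- clipping an observation before importance weighting, as in [5];
- accelerated proximal steps [11, 12] and accuracy certificates [14].

The lower bounds use the smoothed maximum of [8], the random directions and dead zones of [22], and the idea from [3] of hiding the links of a chain at random indices.

There are two further ingredients. The first is a common running average that each component follows at its own rate. The second is a replay step that turns a clipped stochastic run into an exact certificate.

All results concern exact oracles in Euclidean space, and the lower bounds need high dimension. We do not optimize constants, and we do not know whether the logarithm in Theorem 3 can be removed.

### 1.5 Paper organization

Section 2 states the problem and the scheme shared by our methods. Sections 3 and 4 treat known and unknown moduli. Section 5 evaluates the bounds on examples. Section 6 contains the analysis of the clipped method and all lower bounds.

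## 2 Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ also hides logarithms. For integers $s<s'$ we write $(s,s']=\{s+1,\dots,s'\}$.

For each convex $f_i:\mathbb R^d\to\mathbb R$, a measurable selection $f_i'$ of subgradients is fixed. The tangent at $y$ is $h_i^y(u)=f_i(y)+\langle f_i'(y),u-y\rangle$. For two points $w,y$ put
$$\Delta_i(w,y)=f_i'(y)-f_i'(w),\qquad D_i(w,y)=f_i(w)-h_i^y(w)\ge0 .$$

### 2.2 Finite-sum problem

Let $n\ge2$, and let $X$ be a known nonempty closed convex subset of the unit ball of $\mathbb R^d$. We minimize $F=\sum_{i=1}^nf_i$ over $X$, and write $x^*$ for a minimizer and $F^*=F(x^*)$.

A query $(i,x)$ with $x\in X$ returns $f_i(x)$ and $f_i'(x)$. Algorithms may be randomized and adaptive, and only queries are counted. The *error* of an algorithm with output $\hat x\in X$ is $\mathbb EF(\hat x)-F^*$.

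A *modulus* is a nondecreasing function $\sigma:(0,\infty)\to(0,\infty)$ for which $\sigma(r)/r$ is nonincreasing. Examples are $\sigma(r)=Hr^\nu$ with $\nu\in[0,1]$, and sums and minima of such functions.

**Assumption 1 (Moduli).** Each $f_i$ is convex, and $\|f_i'(x)-f_i'(y)\|\le\sigma_i(\|x-y\|)$ for all $x\ne y$ in $\mathbb R^d$, where $\sigma_i$ is a modulus.

Let $\mathsf C(\varepsilon)$ be the least worst-case expected number of queries with which error at most $\varepsilon$ can be guaranteed under Assumption 1, for all $d$ and $X$.

The function $\omega_i(r)=r\sigma_i(r)$, with $\omega_i(0)=0$, is a continuous increasing bijection of $[0,\infty)$. Define
$$\rho_i=\omega_i^{-1},\qquad \delta_i(L)=\sup_{r>0}\Big(\omega_i(r)-\frac L2r^2\Big)\in[0,\infty].$$
For $c\ge1$ and $\gamma>0$, the definition of a modulus gives
$$c\,\omega_i(r)\le\omega_i(cr)\le c^2\omega_i(r),\qquad \rho_i(c\gamma)\le c\rho_i(\gamma),\tag{1}$$
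$$\omega_i(r)\le\gamma\big(1+r^2/\rho_i(\gamma)^2\big),\qquad \delta_i\big(2\gamma/\rho_i(\gamma)^2\big)\le\gamma .\tag{2}$$
Put
$$\Psi(T)=T^{-3/2}\sum_{i=1}^n\frac1{\rho_i(\varepsilon/T)} .$$
By (1), $\Psi(cT)\le\Psi(T)/\sqrt c$ for $c\ge1$. Hence there is a unique $T_\star>0$ with $\Psi(T_\star)=1$.

**Lemma 1.** *Let $\Delta=\Delta_i(w,y)$ and $D=D_i(w,y)$. Then $D\le\|\Delta\|\,\|y-w\|$ and $f_i(y)-h_i^w(y)\le\omega_i(\|y-w\|)$. Moreover, for every $L>0$,*
$$\|\Delta\|^2\le2L\,(D+\delta_i(L)).$$

*Proof.* For all $u$ we have $h_i^y(u)-h_i^w(u)=\langle\Delta,u-w\rangle-D$. At $u=y$ the left side equals $f_i(y)-h_i^w(y)\ge0$, which gives the first two claims.

The second claim shows that the left side is always at most $f_i(u)-h_i^w(u)\le\frac L2\|u-w\|^2+\delta_i(L)$. Take $u=w+\Delta/L$. ∎

### 2.3 Algorithmic scheme with windows

The scheme takes a closed convex set $B\subset X$, a known convex function $q$, a point $y_0\in B$, integers $0\le m_0<m$ and a stepsize $\eta$. It produces points $x_t\in B$ for $t\in(m_0,m]$, and their running averages
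$$\bar x_{m_0}=y_0,\qquad \bar x_t=\frac1t\Big(m_0y_0+\sum_{j=m_0+1}^tx_j\Big).$$

Each component has its own partition of $(m_0,m]$ into *windows*. A window $(s,s']$ has a length $\ell=s'-s\ge n$, an *anchor* $w=\bar x_s$ and a clipping level $\tau\in[0,\infty]$. These are fixed when the window opens. In any expression indexed by $(t,i)$, the symbols $s,s',\ell,w,\tau$ refer to the window of component $i$ that contains $t$.

Define the *trial point* and the clipping factor
$$y_{t,i}=\frac{sw+\ell x_t}{s'},\qquad \chi_{t,i}=\min\Big\{1,\frac{\tau}{\|\Delta_i(w,y_{t,i})\|}\Big\},$$
with $\chi_{t,i}=1$ if the denominator vanishes. Put
$$\hat\Delta_{t,i}=\chi_{t,i}\Delta_i(w,y_{t,i}),\quad \hat D_{t,i}=\chi_{t,i}D_i(w,y_{t,i}),\quad \hat h_{t,i}=(1-\chi_{t,i})h_i^w+\chi_{t,i}h_i^{y_{t,i}}.$$
Thus $\hat h_{t,i}\le f_i$ is affine, with slope $f_i'(w)+\hat\Delta_{t,i}$ and value $f_i(w)-\hat D_{t,i}$ at $w$. These objects are defined for all $(t,i)$, although few of them are ever computed.

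Let $P(\zeta,g)=\arg\min_{x\in B}\{\langle g,x\rangle+q(x)+\|x-\zeta\|^2/(2\eta)\}$ and $\zeta_{m_0}=y_0$. Step $t$ is as follows.

1. Query each component whose window has just opened at its anchor. Let $g_t$ be the sum of the $n$ current anchor subgradients.
2. Set $x_t=P(\zeta_{t-1},g_t)$.
3. Draw at most one index, choosing $i$ with probability $1/\ell$. If $i$ is drawn, query $f_i$ at $y_{t,i}$ and set $v_t=\ell\hat\Delta_{t,i}$. If no index is drawn, set $v_t=0$.
4. Set $\zeta_t=P(\zeta_{t-1},g_t+v_t)$.

The probabilities sum to at most one because $\ell\ge n$. Each window costs two queries in expectation, regardless of $m$.

Write $\hat h_t=\sum_i\hat h_{t,i}$, and let $\mathbb E_t$ denote expectation conditional on everything before the draw in step $t$. Then
$$g_t+\mathbb E_tv_t=\nabla\hat h_t,\qquad \mathbb E_t\|v_t\|^2=\sum_i\ell\,\|\hat\Delta_{t,i}\|^2.\tag{3}$$

## 3 Multirate variance reduction for known moduli

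For a vector $N=(N_1,\dots,N_n)$ of positive integers, define
$$\mathcal E(N)=\max\Big\{\sum_{i=1}^nN_i\,\omega_i\big(R_iN_i^{-3/2}\big):\ R_i\ge0,\ \sum_{i=1}^nR_i^2\le1\Big\}.$$
The $i$-th term is, up to constants, the error of minimizing $f_i$ alone with $N_i$ queries on a ball of radius $R_i$. Let $J=\lceil\log_2\log_2(2n)\rceil$.

> **Algorithm 1: Multirate variance reduction**
>
> **Require:** $N_1,\dots,N_n$ and $\lambda=2\mathcal E(N)$.
>
> 1. Let the windows of component $i$ end at the times $bm/N_i^2$ for
> $$b=2^{-2^J},\,2^{-2^{J-1}},\dots,2^{-2},\,2^{-1},\,1,\,4,\,9,\dots,N_i^2 .$$
> Choose $m$ so that all these times are multiples of $n$.
> 2. Use $\tau=0$ in the first window of each component and $\tau=\infty$ in the others.
> 3. Run the scheme with $B=X$, $q=0$, $m_0=0$, $\eta=1/(9\lambda m)$ and any $y_0\in X$.
> 4. **Return** $\bar x_m$.

The next two lemmas hold for every run of the scheme.

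**Lemma 2.** *For every $u\in B$,*
$$\sum_t\big[\langle g_t+v_t,x_t-u\rangle+q(x_t)-q(u)\big]\le\frac{\|u-y_0\|^2}{2\eta}+\frac\eta2\sum_t\|v_t\|^2.$$

*Proof.* Optimality of $x_t$ and of $\zeta_t$ gives
$$\langle g_t,x_t-\zeta_t\rangle+q(x_t)-q(\zeta_t)\le\frac{\|\zeta_t-\zeta_{t-1}\|^2-\|\zeta_t-x_t\|^2}{2\eta},$$
$$\langle g_t+v_t,\zeta_t-u\rangle+q(\zeta_t)-q(u)\le\frac{\|u-\zeta_{t-1}\|^2-\|u-\zeta_t\|^2-\|\zeta_t-\zeta_{t-1}\|^2}{2\eta}.$$
Add these to $\langle v_t,x_t-\zeta_t\rangle\le\frac\eta2\|v_t\|^2+\frac1{2\eta}\|x_t-\zeta_t\|^2$ and sum over $t$. ∎

**Lemma 3.** *If a window $(s,s']$ of component $i$ satisfies $\|\Delta_i(w,\bar x_{s'})\|\le\tau$, then*
$$s'f_i(\bar x_{s'})-sf_i(\bar x_s)\le\sum_{t\in(s,s']}\Big[\hat h_{t,i}(x_t)-\frac s\ell\hat D_{t,i}\Big]+\sum_{t\in(s,s']:\ \chi_{t,i}<1}\tau\|x_t-w\|.$$

*Proof.* The mean of the trial points of the window is $\bar x_{s'}$. So, with $h$ the tangent of $f_i$ at $\bar x_{s'}$, we have $f_i(\bar x_{s'})=\frac1\ell\sum_th(y_{t,i})$.

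If $\chi_{t,i}=1$, then $h(y_{t,i})\le f_i(y_{t,i})=\hat h_{t,i}(y_{t,i})$. Otherwise, $h(w)\le h_i^w(w)$ and the hypothesis give
$$h(y_{t,i})\le h_i^w(y_{t,i})+\tau\|y_{t,i}-w\|\le\hat h_{t,i}(y_{t,i})+\tau\|y_{t,i}-w\|.$$
It remains to substitute $s'\hat h_{t,i}(y_{t,i})=s(f_i(w)-\hat D_{t,i})+\ell\hat h_{t,i}(x_t)$ and $s'(y_{t,i}-w)=\ell(x_t-w)$. ∎

We can now state the first main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Algorithm 1 queries each $f_i$ at most $2(N_i+J+1)$ times in expectation and has error at most $40\,\mathcal E(N)$.*

*(b) Every algorithm that queries each $f_i$ at most $N_i$ times in expectation on all instances has error at least $\mathcal E(N)/3200$ on some instance.*

*Consequently, if $\min_iN_i\ge4(J+1)$, the minimax error under the budgets $N$ is $\asymp\mathcal E(N)$.*

*Proof.* Part (b) is proved in Section 6. For (a), component $i$ has $N_i+J+1$ windows, which gives the query count.

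Put $L_i=\lambda N_i^2$. For any $r_i>0$, with $A=\sum_iN_i^3r_i^2$, inequality (1) gives
$$\sum_iN_i\Big(\omega_i(r_i)-\frac{L_i}2r_i^2\Big)\le\mathcal E(N)\max\{1,A\}-\mathcal E(N)A\le\mathcal E(N).$$
Hence $\sum_iN_i\delta_i(L_i)\le\mathcal E(N)$.

In the first window of component $i$ we have $\hat h_{t,i}=h_i^{y_0}$. By Lemma 1,
$$s'f_i(\bar x_{s'})\le\sum_{t\le s'}\hat h_{t,i}(x_t)+s'\big(2L_i+\delta_i(L_i)\big),\qquad\text{where }\ \frac{s'}m\le\frac1{2nN_i^2}.$$

Lemma 3 applies to every later window, with an empty last sum. Consecutive values $b<b'$ in Algorithm 1 satisfy $b'-b\le3\sqrt b$, which means $\eta\ell^2L_i\le s$. By Lemma 1,
$$\frac\eta2\,\ell\,\|\hat\Delta_{t,i}\|^2\le\frac s\ell\big(\hat D_{t,i}+\delta_i(L_i)\big).\tag{4}$$
Lemma 2, identity (3) and $\hat h_t\le F$ give
$$\mathbb E\sum_t\hat h_t(x_t)\le mF^*+\frac2\eta+\frac\eta2\,\mathbb E\sum_{t,i}\ell\,\|\hat\Delta_{t,i}\|^2 .$$

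Add the inequalities of all windows and divide by $m$. By (4), the terms $\hat D_{t,i}$ cancel. The coefficient of $\delta_i(L_i)$ is at most $N_i^{-2}(\frac12+1+\sum_{j<N_i}j^2)\le2N_i$. Therefore
$$\mathbb EF(\bar x_m)-F^*\le18\lambda+\lambda+2\sum_iN_i\delta_i(L_i)\le40\,\mathcal E(N).$$

For the last claim, run Algorithm 1 with $N_i'=\lfloor N_i/4\rfloor\ge N_i/8$. This respects the budgets, and $\mathcal E(N')\le64\,\mathcal E(N)$ by (1). ∎

**Theorem 2.** *For every list of moduli and every $\varepsilon>0$,*
$$\mathsf C(\varepsilon)=O(T_\star+nJ)\qquad\text{and}\qquad \mathsf C(\varepsilon)+n=\Omega(T_\star).$$

*Proof.* The lower bound is proved in Section 6. Let $T=\max\{T_\star,n\}$ and $N_i=\lceil1/(\sqrt T\rho_i(\varepsilon/T))\rceil$. Then $\sum_iN_i\le n+T\Psi(T)\le2T$.

By (2), $\omega_i(r)\le\varepsilon/T+\varepsilon N_i^2r^2$, so $\mathcal E(N)\le3\varepsilon$. By (1), $\mathcal E(cN)\le\mathcal E(N)/\sqrt c$. Apply Theorem 1(a) to $120^2N$. ∎

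## 4 Multirate variance reduction with clipping for unknown moduli

### 4.1 Problem statement

We now withhold the correspondence between moduli and components.

**Assumption 2 (Unlabelled moduli).** Assumption 1 holds after some permutation of the components.

Let $\mathsf C_{\rm unl}(\varepsilon)\ge\mathsf C(\varepsilon)$ be the complexity under Assumption 2. Algorithms in this definition may depend on the list $\sigma_1,\dots,\sigma_n$, but ours will not. Define
$$K_\star=\min\Big\{k\in\{1,2,\dots\}:\ \sum_{i=1}^n\min\big\{\delta_i(\varepsilon k^2),\ \varepsilon/k\big\}\le\varepsilon\Big\}.\tag{5}$$
The sum is nonincreasing in $k$, and $K_\star\le n$.

### 4.2 Clipping algorithm

The method works in stages $K=1,2,4,\dots$. A stage uses the parameters
$$T=nK,\qquad\lambda=\varepsilon K^2/16,\qquad\gamma=\varepsilon/(2K),\qquad C_0=2^{25}.$$
It maintains *rates* $M_1,\dots,M_n$, which start at one and can only double.

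The stage solves $K$ subproblems $\min_Y\Phi$. Here $Y\subset X$ is closed and convex, $\Phi=F+q$, and $q=\frac\lambda2\|\cdot-c\|^2$ for some $c\in Y$. A *certificate* is a pair $(y,h)$ with $y\in Y$ and $h\le F$ affine. Its *gap* is
$$\Phi(y)-\min_Y(h+q).$$
The gap can be computed exactly once $F(y)$ is known.

The following procedure tries to halve the gap.

> **Algorithm 2: Refinement with clipping**
>
> **Require:** a certificate $(y_0,h_0)$ with gap $\Gamma>\gamma$.
>
> 1. Set $r=3\sqrt{\Gamma/\lambda}$, $B=\{x\in Y:\|x-y_0\|\le r\}$, $m=C_0n2^{\lceil\log_24n\rceil}$, $m_0=m/8$ and $\eta=72/(\lambda m)$.
> 2. Run the scheme. A window of component $i$ opens with
> $$\ell=\frac m{C_0M_i},\qquad L=16\lambda M_i^2,\qquad\tau=2\sqrt{L\Gamma}.$$
> A point $y$ *fails* in this window if $\|\Delta_i(w,y)\|^2>2L\,(D_i(w,y)+\varepsilon/T)$.
> 3. *(Replay.)* When the window $(s,s']$ closes, draw $t^*$ uniformly from it. Query $f_i$ at $y_{t^*,i}$ and at $\bar x_{s'}$. If either point fails, double $M_i$.
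> 4. **Return** $\bar x_m$ and $h=\frac18h_0+\sum_{\text{windows}}\frac\ell m\,\hat h_{t^*,i}$.

Window lengths divide $m_0$ and can only halve, so the last window of each component ends at $m$. The weights $\ell/m$ of each component sum to $7/8$. Hence the output is always a certificate, and $F(\bar x_m)$ is known.

> **Algorithm 3: Universal multirate method**
>
> **Require:** $\varepsilon$. For $K=1,2,4,\dots$ run the following stage. Abandon it as soon as $\sum_iM_i>4n$ or it needs more than $4C_1T\log T$ queries, where $C_1$ is the absolute constant of Lemma 6.
>
> 1. Set $M_i=1$ for all $i$ and choose $p_0=z_0\in X$.
> 2. For $k=1,\dots,K$, with $\theta_k=2/(k+1)$:
>    - Set $Y=(1-\theta_k)p_{k-1}+\theta_kX$ and $c=(1-\theta_k)p_{k-1}+\theta_kz_{k-1}$.
>    - Start from $h=\sum_ih_i^c$ and $y=\arg\min_Y(h+q)$.
>    - While the gap of $(y,h)$ exceeds $\gamma$, call Algorithm 2. Replace $(y,h)$ by its output if the gap has at least halved. Keep the new rates in either case.
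>    - Set $p_k=y$, and define $z_k\in X$ by $(1-\theta_k)p_{k-1}+\theta_kz_k=\arg\min_Y(h+q)$.
> 3. **Return** $p_K$ and stop.

**Theorem 3.** *For every list of moduli and every $\varepsilon>0$, the following hold under Assumption 2.*

*(a) The output of Algorithm 3 satisfies $F(\hat x)-F^*\le\varepsilon$ with probability one. Its expected number of queries is*
$$O\big((T_\star+nK_\star)\log(T_\star+nK_\star)\big).$$

*(b) $\mathsf C_{\rm unl}(\varepsilon)+n=\Omega(T_\star+nK_\star)$.*

The proof is in Section 6.

## 5 Examples

**Different Hölder exponents.** Let $\sigma_i(r)=a_ir^{\nu_i}$. Then $T_\star$ solves $\sum_i(a_iT/\varepsilon)^{1/(1+\nu_i)}=T^{3/2}$, and
$$\mathcal E(N)=\max_{\sum_iR_i^2\le1}\ \sum_i\frac{a_iR_i^{1+\nu_i}}{N_i^{(1+3\nu_i)/2}} .$$
For $n=2$ and exponents in $\{0,1\}$, Theorem 1 recovers the sliding rates of [9, 10]. It extends them to any number of terms and any exponents.

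**A common exponent.** If $\nu_i=\nu$ and $a_i=H_i/n$, then $T_\star=\mathsf T(\tilde H)$ in the notation of Table 1. With $\beta_i=2a_i/(\varepsilon k^{(1+3\nu)/2})$ we have
$$\frac k\varepsilon\,\delta_i(\varepsilon k^2)=\frac12\sup_{u>0}\big(\beta_iu^{1+\nu}-u^2\big).$$
This is at most $\beta_i$ if $\beta_i\le1$, and at least one if $\beta_i\ge3$. The first fact gives
$$K_\star\le\min\Big\{n,\ \big\lceil(2\bar H/\varepsilon)^{2/(3+3\nu)}\big\rceil\Big\}.$$
By the second, this order is attained when half of $\sum_iH_i$ is shared equally by a suitable number of components. So heavy-tailed constants can force a number of passes that is polynomial in $1/\varepsilon$, even when $O(\log\log n)$ passes suffice with known constants.

**Nonsmooth terms hidden among smooth ones.** Suppose that $j\le n/2$ components have $\sigma_i=G/j$, and the others have $\sigma_i(r)=Lr/n$. Then
$$T_\star\asymp\sqrt{\frac{nL}\varepsilon}+\frac{G^2}{\varepsilon^2},\qquad T_\star+nK_\star\asymp n+T_\star+n\min\Big\{j,\frac G{\varepsilon\sqrt j}\Big\}.$$
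Algorithm 3 attains the second quantity up to a logarithm, without knowing $j$, $G$, $L$ or which terms are nonsmooth.

## 6 Missing proofs

### Clipping lemmas

**Lemma 4.** *Let $Z_0=0,Z_1,\dots,Z_k$ be a square-integrable martingale in a Euclidean space, and let $V_j=\sum_{l\le j}\mathbb E[\|Z_l-Z_{l-1}\|^2\mid\mathcal F_{l-1}]$. For any $b>0$, with probability at least $3/4$ we have $\|Z_k\|\le2(b+V_k/b)$.*

*Proof.* Since $V_j$ is $\mathcal F_{j-1}$-measurable,
$$\mathbb E\Big[\frac{\|Z_j\|^2}{(b^2+V_j)^2}\,\Big|\,\mathcal F_{j-1}\Big]\le\frac{\|Z_{j-1}\|^2}{(b^2+V_{j-1})^2}+\frac1{b^2+V_{j-1}}-\frac1{b^2+V_j}.$$
Summing gives $\mathbb E[\|Z_k\|^2/(b+V_k/b)^2]\le1$. Apply Markov's inequality. ∎

Call a stage *good* if $K\ge K_\star$ and $T\ge T_\star$. Fix a good stage, ignore its query limit, and abbreviate $\rho_i=\rho_i(\varepsilon/T)$.

By Lemma 1 and (2), no point can fail once $L=\varepsilon K^2M_i^2\ge2\varepsilon/(T\rho_i^2)$. So at all times
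$$\sum_iM_i\le n+\sum_i\frac{2\sqrt2}{K\sqrt T\rho_i}=n+2\sqrt2\,n\Psi(T)\le4n.\tag{6}$$
In particular, a call of Algorithm 2 has at most $4C_0n$ windows.

Define the weights $\pi_i=\min\{1,\delta_i(\varepsilon K^2)/\gamma\}$. By (5), $\sum_i\pi_i\le2K$. The next lemma says that a call either halves the gap or makes weighted progress in learning the rates.

**Lemma 5.** *Consider a call of Algorithm 2 in a good stage, and let $U$ be the sum of $\pi_i$ over all doublings of rates $M_i$ in this call. Conditionally on the past,*
$$\mathbb P(\text{the output has gap at most }\Gamma/2)\ge\tfrac34-17\,\mathbb EU .$$

*Proof.* For a window put $\alpha=\ell/m$. The parameters satisfy
$$\alpha^2L=\frac{16\lambda}{C_0^2},\qquad 2r\alpha\tau\le\Gamma,\qquad\frac{\eta m}2\,\alpha\tau\le r.\tag{7}$$
Let $I_{t,i}$ be the indicator that $y_{t,i}$ fails, and define
$$\mathcal D=\sum_{t,i}\frac{\hat D_{t,i}}\ell,\qquad\mathcal S=\sum_{t,i}\frac{\alpha^2\|\hat\Delta_{t,i}\|^2}\ell,\qquad\mathcal U=\sum_{t,i}\frac{\pi_iI_{t,i}}\ell .$$
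The mean of $I_{t,i}$ over a window is the conditional probability that its replayed point fails. Hence $\mathbb E\,\mathcal U\le\mathbb EU$.

*Step 1: when clipping occurs.* Let $y$ be a trial point of a window or its endpoint $\bar x_{s'}$, and write $\Delta=\Delta_i(w,y)$, $D=D_i(w,y)$. Since $s'\ge m/8$, we have $\|y-w\|\le16\alpha r$. If $\|\Delta\|^2\le2L(D+\Gamma)$, then $D\le16\alpha r\|\Delta\|$ gives
$$\|\Delta\|\le32L\alpha r+\sqrt{2L\Gamma}=\big(384/C_0+\sqrt2\big)\sqrt{L\Gamma}\le\tau .$$
The premise holds if $y$ does not fail, because $\varepsilon/T\le\gamma<\Gamma$. By Lemma 1 it also holds if $\pi_i<1$, because then $\delta_i(L)\le\pi_i\gamma$. Thus
$$\|\Delta\|>\tau\quad\Longrightarrow\quad y\text{ fails and }\pi_i=1.\tag{8}$$

It follows that for all $(t,i)$,
$$\|\hat\Delta_{t,i}\|^2\le2L\big(\hat D_{t,i}+\varepsilon/T+2\Gamma\pi_iI_{t,i}\big).$$
Indeed, if $I_{t,i}=0$ or $\pi_i<1$, there is no clipping, and we use the definition of failure or Lemma 1. Otherwise we use $\tau^2=4L\Gamma$. Summing over at most $4C_0n$ windows gives
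$$\frac{\mathcal S}\lambda\le\frac{32}{C_0^2}\big(\mathcal D+8C_0\Gamma+2\Gamma\mathcal U\big).\tag{9}$$

*Step 2: the noise.* Equip the affine functions with the Euclidean norm given by $\|\xi\|_*^2=\xi(y_0)^2+r^2\|\nabla\xi\|^2$. Then $\max_B|\xi|\le\sqrt2\|\xi\|_*$.

To the draw in step $t$, and to the replay draw of a window, attach respectively the affine functions
$$u\mapsto\frac1m\langle v_t,u-x_t\rangle+\frac\eta{2m}\|v_t\|^2,\qquad\qquad \alpha\,(h_i^w-\hat h_{t^*,i}).$$
Suppose that a draw selects the pair $(t,i)$. The attached function has slope of norm $\alpha\|\hat\Delta_{t,i}\|$. Its absolute value at $y_0$ is at most $2r\alpha\|\hat\Delta_{t,i}\|$. This follows from (7) in the first case, and from $\hat D_{t,i}\le16\alpha r\|\hat\Delta_{t,i}\|$ in the second. So its squared norm is at most $5r^2\alpha^2\|\hat\Delta_{t,i}\|^2$.

Subtract from each attached function its conditional mean, and let $Z$ be the sum in chronological order. This is the final value of a martingale of bounded length. Each pair $(t,i)$ has conditional probability $1/\ell$ in one draw of each kind. Hence the predictable variation is at most $10r^2\mathcal S=90\Gamma\mathcal S/\lambda$.

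Lemma 4 with $b=\Gamma/48$ shows that, with probability at least $3/4$,
$$\max_B|Z|\le\Gamma/16+12960\,\mathcal S/\lambda.\tag{10}$$

*Step 3: the gap on $B$.* Suppose that $U<1$. By (8), the hypothesis of Lemma 3 holds in every window. Sum that lemma over all windows, bound the clipping terms by (7) and (8), and use the convexity of $q$. This gives
$$\Phi(\bar x_m)\le\frac18\Phi(y_0)+\frac1m\sum_t(\hat h_t+q)(x_t)-\frac{\mathcal D}8+\Gamma\mathcal U .$$

Write $Z=Z'+Z''$, where $Z'$ comes from the step draws and $Z''$ from the replay draws. For $u\in B$, Lemma 2 and (3) give
$$\frac1m\sum_t\big[(\hat h_t+q)(x_t)-(\hat h_t+q)(u)\big]\le\frac\Gamma{16}+\frac{36\,\mathcal S}\lambda+Z'(u).$$
By the definition of $h$, we have $\frac1m\sum_t\hat h_t=h-\frac18h_0+Z''$. Also $\Phi(y_0)\le(h_0+q)(u)+\Gamma$.

If (10) holds, these relations and (9) yield, for all $u\in B$,
$$\Phi(\bar x_m)-(h+q)(u)\le\frac\Gamma4+\frac{2^{14}\mathcal S}\lambda-\frac{\mathcal D}8+\Gamma\mathcal U\le\frac{3\Gamma}8+2\Gamma\mathcal U .$$
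Hence $\Phi(\bar x_m)-\min_B(h+q)\le\Gamma/2$, except with probability at most
$$\tfrac14+\mathbb P(U\ge1)+\mathbb P(\mathcal U>\tfrac1{16})\le\tfrac14+17\,\mathbb EU .$$

*Step 4: from $B$ to $Y$.* Let $x^\circ$ minimize $\Phi$ on $Y$, and let $u^\circ$ minimize $h+q$ on $B$. Strong convexity gives $\frac\lambda2\|y_0-x^\circ\|^2\le\Gamma$, so $x^\circ\in B$. On the event just obtained,
$$\frac\lambda2\|x^\circ-u^\circ\|^2\le(h+q)(x^\circ)-(h+q)(u^\circ)\le\Phi(\bar x_m)-(h+q)(u^\circ)\le\frac\Gamma2 .$$
Thus $\|u^\circ-y_0\|\le(1+\sqrt2)\sqrt{\Gamma/\lambda}<r$. By convexity, $u^\circ$ minimizes $h+q$ on all of $Y$. ∎

**Lemma 6.** *There is an absolute constant $C_1$ such that a good stage, run without its query limit, finishes after at most $C_1T\log T$ queries in expectation.*

*Proof.* By Lemma 1 and (2), the initial gap of each subproblem is at most
$$\sum_i\omega_i(2)\le\frac\varepsilon T\Big(n+4\sum_i\rho_i^{-2}\Big)\le\frac\varepsilon T(n+4T^3)\le10T^3\gamma .$$
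So at most $K\lceil\log_2(10T^3)\rceil$ calls of the stage halve the gap.

By (6), each rate doubles at most $\log_2(4n)$ times. The values of $U$ over all calls therefore add up to at most $2K\log_2(4n)$. Summing Lemma 5 over the calls gives
$$\tfrac34\,\mathbb E[\text{number of calls}]\le K\lceil\log_2(10T^3)\rceil+34K\log_2(4n).$$
Each call uses at most $16C_0n$ queries in conditional expectation, and each initial certificate uses $2n$. ∎

### Proof of Theorem 3(a)

Consider iteration $k$ of any completed stage. Let $y'$ minimize $h+q$ on $Y$, and put $u=(1-\theta_k)p_{k-1}+\theta_kx^*\in Y$. By strong convexity,
$$F(p_k)\le(h+q)(y')+\gamma\le F(u)+q(u)-\frac\lambda2\|u-y'\|^2+\gamma .$$
With $E_k=F(p_k)-F^*$, this implies
$$E_k\le(1-\theta_k)E_{k-1}+\frac{\lambda\theta_k^2}2\big(\|x^*-z_{k-1}\|^2-\|x^*-z_k\|^2\big)+\gamma .$$
Divide by $\theta_k^2$ and sum, using $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. We obtain $E_K\le8\lambda/K^2+K\gamma=\varepsilon$.

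The first good stage has $T=T_0\le2(T_\star+nK_\star)$, and all later stages are good. By (6), Lemma 6 and Markov's inequality, each good stage is abandoned with probability at most $1/4$. So the stage with $T=2^jT_0$ is reached with probability at most $4^{-j}$. Adding the query limits of all stages gives an expected cost of $O(T_0\log T_0)$. ∎

### Lower bound lemmas

From now on $X$ is the unit ball. The hard instances are built from a uniformly random orthonormal system of $p$ vectors in $\mathbb R^d$.

In a *simulated run*, each query may cause a vector to be revealed, and is then answered using revealed vectors only. The rules for revealing and answering may also use the history and randomness independent of the system. Algorithms are extended arbitrarily to inconsistent answers.

**Lemma 7.** *Fix $p$, $Q$ and $r>0$, and let $d$ be large enough. In a simulated run, the following holds with probability at least $7/8$. Each of the first $Q+1$ points $x$ produced by the algorithm, as a query or as the output, satisfies $|\langle e,x\rangle|\le r$ for every vector $e$ not yet revealed.*

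*Proof.* Given the past, an unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-p$. So $\mathbb E\langle e,x\rangle^2\le1/(d-p)$. By Markov's inequality and a union bound, the claim fails with probability at most $(Q+1)p/((d-p)r^2)$. ∎

**Lemma 8.** *Let integers $k_i\ge0$ and numbers $r_i>0$ satisfy $100\sum_ik_i^3r_i^2\le1$, and fix $Q$. There is a random instance satisfying Assumption 1, with all $f_i\ge0$ and $F^*=0$, on which every algorithm has the following property with probability at least $7/8$. Either it makes more than $Q$ queries, or $f_i(\hat x)\ge k_i\omega_i(r_i)$ for every $i$ that it queried fewer than $k_i$ times.*

*Proof.* Take random orthonormal vectors $e_{i,j}$ for $j\le k_i$. Put $b_{i,j}=5r_i(2k_i-j)$ and
$$G_i(x)=\max\Big\{0,\max_{j\le k_i}\big(b_{i,j}-\langle e_{i,j},x\rangle\big)\Big\},\qquad f_i(x)=\frac{\sigma_i(r_i)}2\min_y\Big\{G_i(y)+\frac{\|y-x\|^2}{2r_i}\Big\}.$$
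If $k_i=0$, this means $f_i=0$.

Since $G_i$ is convex and 1-Lipschitz, the minimum is attained within distance $r_i$ of $x$ and lies in $[G_i(x)-r_i/2,\,G_i(x)]$. As a function of $x$ it is convex and 1-Lipschitz, with a $1/r_i$-Lipschitz gradient. So over a distance $a$, the gradient of $f_i$ changes by at most $\sigma_i(r_i)\min\{1,a/r_i\}\le\sigma_i(a)$. All $f_i$ vanish at $\sum_{i,j}b_{i,j}e_{i,j}\in X$.

In the simulated run, the $j$-th query to $f_i$, for $j\le k_i$, reveals $e_{i,j}$. It is answered with the maximum in $G_i$ restricted to the revealed vectors. Later queries to $f_i$ are answered exactly.

Suppose that $|\langle e_{i,l},x\rangle|\le r_i$ for all $l\ge j$. Within distance $3r_i/2$ of $x$, the $j$-th affine piece then dominates all later ones. So the simulated value and gradient at $x$ are the true ones.

On the event of Lemma 7 with $r=\min_ir_i$, the real and simulated runs therefore coincide for $Q$ queries. If the algorithm stops by then with $e_{i,k_i}$ unrevealed, then
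$$f_i(\hat x)\ge\tfrac12\sigma_i(r_i)\big(5k_i-\tfrac32\big)r_i\ge k_i\omega_i(r_i).\qquad∎$$

### Proof of Theorem 1(b)

Let $R$ attain the maximum in $\mathcal E(N)$. For $R_i>0$, take $k_i=4N_i$ and $r_i=R_iN_i^{-3/2}/80$. For $R_i=0$, take $k_i=0$. Apply Lemma 8 with $Q=8\sum_iN_i$.

By Markov's inequality, each $i$ with $R_i>0$ satisfies $f_i(\hat x)\ge k_i\omega_i(r_i)$ with probability at least $\frac78-\frac18-\frac14=\frac12$. By (1), the error averaged over the instance is at least $2\sum_{i:R_i>0}N_i\omega_i(r_i)\ge\mathcal E(N)/3200$. ∎

### Proof of the lower bound in Theorem 2

Let $T=\lfloor T_\star/6400\rfloor$. We may assume $T\ge n$, since otherwise $T_\star=O(n)$. Then $\Psi(T)\ge80$.

Put $r_i=\rho_i(4\varepsilon/T)\le4\rho_i(\varepsilon/T)$, so that $\sum_i1/(10\sqrt Tr_i)\ge2T\ge T+n$. We can therefore choose integers $0\le k_i\le1/(10\sqrt Tr_i)$ with $\sum_ik_i=T$. They satisfy the hypothesis of Lemma 8, which we apply with $Q=\lfloor T/4\rfloor$.

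An algorithm with expected cost at most $T/16$ makes at most $T/4$ queries with probability at least $3/4$. In that case, the values $k_i$ of the components queried fewer than $k_i$ times add up to at least $3T/4$. Since $\omega_i(r_i)=4\varepsilon/T$, we get $F(\hat x)\ge3\varepsilon$ with probability at least $5/8$. The error then exceeds $\varepsilon$, so $\mathsf C(\varepsilon)\ge T/16$. ∎

### Proof of Theorem 3(b)

By Theorem 2, it suffices to show that $\mathsf C_{\rm unl}(\varepsilon)=\Omega(nK_\star)$ when $K_\star>20$. Put $k=K_\star-1$, $\kappa=\lfloor k/20\rfloor$ and $L=\varepsilon k^2$.

*Widths.* Let $r_i=\sup\{r>0:\sigma_i(r)\ge Lr/2\}$, with $r_i=0$ if this set is empty. By the definition of a modulus,
$$\delta_i(L)\le\frac L2r_i^2,\qquad\sigma_i(a)\ge\frac L2\min\{a,r_i\}\quad\text{for all }a>0.\tag{11}$$
Put $u_i=\min\{r_i,k^{-3/2}\}$, and order the moduli so that $u_1\ge\dots\ge u_n$. We have $\min\{\delta_i(L),\varepsilon/k\}\le Lu_i^2$, and $k$ violates the inequality in (5). Hence $\sum_iu_i^2>k^{-2}$, and
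$$2\kappa\sum_{1\le c\le n/(2\kappa)}u_{2\kappa c}^2\ge\sum_{i\ge2\kappa}u_i^2\ge k^{-2}-2\kappa k^{-3}\ge\frac1{2k^2}.$$
Choose $0\le b_c\le u_{2\kappa c}$ with $\kappa\sum_cb_c^2=1/(4k^2)$, and discard those $c$ for which $b_c=0$.

*Instance.* Take jointly random orthonormal vectors $e_{c,j}$ for $1\le j\le\kappa$. Put $t_{c,0}=40\kappa b_c$ and $t_{c,j}=\langle e_{c,j},x\rangle$. Let $\varphi_c$ vanish on $(-\infty,2b_c]$ and have derivative $\frac L4\min\{t-2b_c,b_c\}$ at $t\ge2b_c$. *Chain* $c$ consists of the $\kappa$ *links*
$$x\mapsto\varphi_c(t_{c,j-1}-t_{c,j}),\qquad j=1,\dots,\kappa .$$

Over a distance $a$, the gradient of a link changes by at most $\frac L2\min\{a,b_c\}$. By (11), we may assign the links of chain $c$ to $\kappa$ of the moduli with indices in $(2\kappa(c-1),2\kappa c]$. All other components, at least $n/2$ of them, are zero. Finally, permute the components uniformly at random. Assumption 2 holds.

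All links vanish at $\sum_{c,j}t_{c,0}e_{c,j}$, whose squared norm is $400\kappa^2/k^2\le1$. So $F^*=0$.

If $|t_{c,\kappa}|\le b_c$, then Jensen's inequality shows that the links of chain $c$ add up to at least
$$\kappa\,\varphi_c(39b_c)\ge9L\kappa b_c^2.\tag{12}$$

*Simulated run.* Suppose that exactly $e_{c,1},\dots,e_{c,j}$ are revealed in chain $c$.

- A query to one of its first $j$ links is answered exactly.
- A query to link $j+1$ reveals $e_{c,j+1}$ and is answered exactly.
- A query to a later link, or to a zero component, receives zero value and zero gradient.

Apply Lemma 7 with $r=\min_cb_c$ and $Q=\lfloor n\kappa/32\rfloor$. On its event, a later link is evaluated at an argument of at most $2b_c$, so the zero answers are correct. The real and simulated runs then coincide for $Q$ queries.

*Search time.* Fix $c$ and $0\le j<\kappa$. Condition on the random bits of the algorithm, on all vectors, on the positions of the other chains, and on the positions of the first $j$ links of chain $c$.

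Until $e_{c,j+1}$ is revealed, all remaining positions give zero answers, so the simulated queries follow a fixed sequence. The position of link $j+1$ is uniform among at least $n/2$ positions. Hence, with probability at most $1/8$, the vector $e_{c,j+1}$ is revealed within $n/16$ queries after $e_{c,j}$ (after the start, if $j=0$).

If the whole chain is revealed within $Q$ queries, then more than $\kappa/2$ of these $\kappa$ events occur. By Markov's inequality, this has probability at most $1/4$.

*Conclusion.* Suppose that the expected cost of the algorithm is at most $n\kappa/256$. It then makes more than $Q$ queries with probability at most $1/8$. So for each $c$, bound (12) holds at the output with probability at least $1-\frac18-\frac18-\frac14=\frac12$. The error averaged over the instance is at least
$$\frac92L\kappa\sum_cb_c^2=\frac98\,\varepsilon>\varepsilon .$$
Therefore $\mathsf C_{\rm unl}(\varepsilon)\ge n\kappa/256=\Omega(nK_\star)$. ∎
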